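# ASYMPTOTIC INFERENCE FOR SEMIPARAMETRIC ASSOCIATION MODELS WITH MORE PARAMETERS THAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A log-bilinear association model describes the odds ratio function of a pair $(X,Y)$ by a $p\times q$ matrix $\theta$ and leaves both marginal distributions unknown. For fixed dimensions and a fixed finite set of conditioning values, Osius proved that asymptotic inference for $\theta$ does not depend on which variable is conditioned upon. We let each of the $n$ observations have its own conditioning value and let the number $S=pq$ of parameters grow. Under conditions on the design and the covariates, the classical theory remains valid up to $S=(2-\varepsilon)n\log n$. The maximum likelihood estimate exists and agrees with its linear term in Frobenius norm. The inverse observed information is consistent in normalized trace norm, and the uncorrected Wald statistics of all but a vanishing fraction of the entries are asymptotically standard normal. The range is sharp, since for $S\ge(2+\varepsilon)n\log n$ the estimate fails to exist.

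**1. Introduction and outline.** The dependence between an input $X$ and a response $Y$ may be studied by fixing $X$ and observing $Y$, as in a cohort study, or the other way round, as in a case-control study. Both schemes identify the odds ratio function. The *log-bilinear model* specifies it as

$$\log OR(x,y)=z^T\theta v,\qquad z=h_X(x)\in\mathbb R^p,\quad v=h_Y(y)\in\mathbb R^q. \tag{1.1}$$

It contains logistic, Poisson and multivariate normal regression. Prentice and Pyke [15] showed that logistic case-control data may be analyzed as cohort data, and Scott and Wild [16] treated multiplicative intercept models. Osius [13, Theorem 5] extended this to general random elements: the estimate $\hat\theta$ is asymptotically normal, and its estimated covariance matrix is the same under both schemes; see also [8]. In that theorem the dimension of $\theta$, the conditioning values and their sampling fractions are all fixed.

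We ask how large $S=pq$ can be before this theory breaks down. For a continuous vector $Y$, the answer under the conditions of Section 2 is

$$S\approx 2n\log n .$$

Below this value the usual estimate and the usual standard errors need no correction for almost all entries of $\theta$. Above it there is no estimate. Thus Wald intervals remain valid when there are more parameters than observations, in addition to about $2n$ nuisance parameters for the marginals.

Likelihood inference with nonparametric components of infinite support has been developed for fixed $S$ by Chen [5], Luo and Tsai [12] and Chen, Rader and Li [6]. The same estimate appears in inverse optimal transport [7], where penalized versions have also been studied [1]. The classical results on increasing dimension, by Portnoy [14] and He and Shao [10], obtain normality when $S^2/n$ is small. For a fixed number of response categories and $S$ proportional to $n$, Sur and Candès [17] and Tan and Bellec [18] found that the classical Wald approximation fails.

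The work closest to our threshold is by Barnfield, Kim, Nichani, Lee and Lu [2]. For *independent standard normal* vectors with $p=q$, they prove that a bilinear score can rank every observed partner first when $S/(n\log n)$ stays above 2, and cannot when it stays below 2. This was also conjectured in [9]. So the constant is known in that case, and our proof of nonexistence adapts their repair construction. Their theorem does not concern the distribution of an estimate. What is new here is the limit theory for $\hat\theta$ and for the observed information in the whole range below the threshold, with nonzero $\theta$ and unknown, nonnormal marginals.

Sections 2 and 3 introduce the conditions and the estimate. Section 4 treats existence and the linear expansion, and Section 5 asymptotic normality and invariance. All proofs are in the Appendix.

**2. Association models and designs.** We sample conditionally on $Y$. Values $y_1,\dots,y_n$ are fixed, with repetitions allowed, and $v_j=h_Y(y_j)$. The vectors $z_1,\dots,z_n$ are independent, and $z_i$ is distributed as $h_X(X)$ given $Y=y_i$. All quantities may depend on $n$.

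The symbol $\operatorname{av}$ denotes the average over the indicated indices in $\{1,\dots,n\}$, or over all free indices if none is shown. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm tr}$ for the operator and trace norms.

Invertible affine changes of $z$ and $v$ only reparametrize (1.1). We therefore normalize the design by

$$\operatorname{av}v_j=0,\qquad \operatorname{av}v_jv_j^T=I_q. \tag{2.1}$$

With true parameter $\theta^\circ$, the model then states that

$$z_i\sim\mu_{\eta_i},\qquad \eta_i=\theta^\circ v_i,\qquad d\mu_\eta=f_\eta\,d\mu,\qquad f_\eta(z)=e^{\eta^Tz-\Lambda(\eta)}. \tag{2.2}$$

Here $\mu$ is an *unknown* distribution with cumulant function $\Lambda$. We choose coordinates in which $\mu$ has mean zero and covariance $I_p$. These coordinates are not needed to compute the estimate.

Fix $C_0,C_1\ge1$, $0<\varepsilon<1$ and a sequence $L_n=n^{o(1)}$. The first two conditions say that no small part of the design dominates and that the signal is bounded.

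CONDITION (D). $\|\sum_{j\in I}v_jv_j^T\|_{\rm op}\le L_n(q+\#I)$ for every $I\subset\{1,\dots,n\}$.

CONDITION (B). $\|\theta^\circ v_j\|\le C_0$ for all $j$.

The next two require sub-Gaussian tails and weak third-order dependence.

CONDITION (Z1). $\Lambda(\eta)\le C_0\|\eta\|^2$ for all $\eta$.

CONDITION (Z2). $|D^3\Lambda(\eta)[a,b,c]|\le C_1\|a\|\,\|b\|\,\|c\|_\infty$ for all $a,b,c$ and $\|\eta\|_\infty\le5C_0$.

Growth is measured by the *load* $\kappa=p\max_j\|v_j\|^2/n$. By (2.1) and (D), $S/n\le\kappa\le2L_nS/n$.

CONDITION (G). $p,q\le n^{1-\varepsilon}$ and $\kappa\le2(1-\varepsilon)\log n$.

EXAMPLE 1 (Finitely many conditioning values). Condition (D) holds whenever $q$ is fixed and the $v_j$ are bounded. This covers the designs of [13], and also bounded designs with $n$ different values.

EXAMPLE 2 (Continuous response vectors). Draw the $v_j$ independently from a uniformly sub-Gaussian distribution with identity covariance, where $q\le n^{1-\varepsilon}$, and then normalize them. With probability tending to one, (D) holds with $L_n=C\log^2n$, by the argument for (A.2) below. If the components are independent and $q/\log n\to\infty$, Bernstein's inequality also gives

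$$v_j^Tv_l=q\,(1\{j=l\}+o(1))\qquad\text{uniformly in } j,l. \tag{2.3}$$

Under (2.3) we have $\kappa=(1+o(1))S/n$.

EXAMPLE 3 (Covariates). Conditions (Z1) and (Z2) hold if the standardized $\mu$ is a product of uniformly sub-Gaussian blocks of bounded dimension, because $\Lambda$ is then a sum over the blocks. The blocks may be discrete or continuous, and the observed covariates may be any invertible linear transform of them. This includes every nonsingular normal distribution and every fixed nondegenerate sub-Gaussian distribution.

**3. Estimation.** For $\lambda=(\theta,\gamma)$ with $\gamma\in\mathbb R^n$ and $\operatorname{av}\gamma_j=0$, define the *fitted table* and the reverse conditional log-likelihood by

$$a_{ij}(\lambda)=\frac{\exp(z_i^T\theta v_j+\gamma_j)}{\operatorname{av}_l\exp(z_i^T\theta v_l+\gamma_l)},\qquad \ell(\lambda)=\sum_i\log a_{ii}(\lambda). \tag{3.1}$$

The function $\ell$ is concave. For given $\theta$, the maximizing intercepts agree on repeated values of $y_j$. Hence the profile $\ell^*(\theta)=\max_\gamma\ell(\theta,\gamma)$ equals that of [13, (5.3)] up to a constant. It can be written as

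$$\ell^*(\theta)=n+\max_{\beta,\gamma}\Big\{\sum_i(z_i^T\theta v_i+\beta_i+\gamma_i)-\frac1n\sum_{i,j}e^{z_i^T\theta v_j+\beta_i+\gamma_j}\Big\}, \tag{3.2}$$

which is symmetric in the two variables. Let $\hat\theta$ maximize $\ell^*$, and put

$$\hat J=-n^{-1}D^2\ell^*(\hat\theta),\qquad \hat\Omega=\hat J^{-1}.$$

Then $\hat\Omega/n$ is the $\theta\theta$-block of the inverse observed information. By (3.2), both $\hat\theta$ and $\hat\Omega$ are the same functions of the data under either sampling scheme.

The true parameter is $\lambda^\circ=(\theta^\circ,\gamma^\circ)$ with $\gamma^\circ_j=-\Lambda(\eta_j)+\text{const}$. With $\mathcal I=-n^{-1}E\,D^2\ell(\lambda^\circ)$, define

$$\Omega=[\mathcal I^{-1}]_{\theta\theta},\qquad T=[\mathcal I^{-1}n^{-1}D\ell(\lambda^\circ)]_\theta .$$

We regard $\Omega$ as an operator on $p\times q$ matrices and write $\Omega[A]=\langle A,\Omega A\rangle$. As in [13, 15], $ET=0$ and $\operatorname{Cov}T=\Omega/n$. The eigenvalues of $\Omega$ are bounded away from zero and infinity (Lemma A.1), so $E\|T\|^2$ has the exact order $S/n$.

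**4. Existence and expansion.**

THEOREM 1 (Expansion). *Assume Conditions* (D), (B), (Z1), (Z2) *and* (G). *There is $\delta>0$, depending only on $\varepsilon$, such that for all large $n$ the following hold with probability at least $1-n^{-\delta}$:*

(a) *$\ell$ has a unique maximizer, and $\hat J$ is positive definite.*

(b) $\|\hat\theta-\theta^\circ-T\|\le n^{-\delta}\sqrt{S/n}$.

(c) $\|\hat\Omega-\Omega\|_{\rm tr}\le n^{-\delta}S$.

*If $S\le n^{1-\varepsilon}$, Condition* (Z2) *is not needed.*

For the designs (2.3), this covers $S\le(2-\varepsilon')n\log n$ for every $\varepsilon'>0$. The range cannot be enlarged.

THEOREM 2 (Nonexistence). *Assume* (D), (B), (Z1), (2.3) *and $p,q\le n^{1-\varepsilon}$, and let $\mu$ have independent components. If $S\ge(2+\varepsilon)n\log n$, then with probability tending to one $\ell$ has no maximizer.*

**5. Asymptotic normality.** For a matrix $A\ne0$, consider the Wald statistic and its distance from normality,

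$$W(A)=\frac{\sqrt n\,\langle A,\hat\theta-\theta^\circ\rangle}{\hat\Omega[A]^{1/2}},\qquad \operatorname{dist}(A)=\sup_t|P\{W(A)\le t\}-\Phi(t)|.$$

We set $W(A)=0$ when it is undefined.

THEOREM 3 (Normality). *Under the assumptions of Theorem 1 there is $\delta>0$, depending only on $\varepsilon$, such that for all large $n$:*

(a) *For any nonrandom $A_1,\dots,A_S$ of unit norm with $\sum_s\langle A_s,\Delta\rangle^2\le C_0\|\Delta\|^2$ for all $\Delta$,*

$$\frac1S\sum_{s=1}^S\operatorname{dist}(A_s)\le n^{-\delta}.$$

(b) *If $S\le n^{1/2-\varepsilon}$, then $\sup_A\operatorname{dist}(A)\le n^{-\delta}$.*

Part (a) applies to every orthonormal basis. It also applies to the entries of $\theta$ in the original coordinates, if the covariance matrices of $\mu$ and of the design have bounded condition numbers. All but a fraction $n^{-\delta/2}$ of the Wald intervals then have coverage error at most $2n^{-\delta/2}$. If a symmetry makes a fixed fraction of the statistics identically distributed, each of these is asymptotically standard normal.

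COROLLARY (Invariance). *Theorems 1 and 3 hold for the same $\hat\theta$ and $\hat\Omega$ under sampling conditional on $X$, with the roles of $z$ and $v$ exchanged in the conditions and in $T$ and $\Omega$. Under unconditional sampling they hold conditionally on any values $y_1,\dots,y_n$ for which the conditions are satisfied.*

The first assertion follows from (3.2), and the second from conditioning.

**6. Discussion.** The following heuristic explains why no correction is needed. The estimation error changes a typical score $z_i^T\theta v_j$ by noise of variance $\kappa$, and it changes the score of an observed pair by about $\kappa$. An observed pair therefore receives a share of about $e^{\kappa/2}/n$ of its row in the fitted table. This share vanishes until $\kappa$ reaches $2\log n$. With a fixed number of response categories there is no such dilution.

Our assumptions are in some respects stronger than those of [13], which also treats nonlinear odds ratio functions and, in the log-bilinear case, needs only third moments. Condition (D) excludes saturated models with polynomially many, heavily replicated categories. For $S$ beyond $n^{1/2}$ we do not assert normality of every single contrast. The behavior inside the window $S=(2+o(1))n\log n$ is left open.

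## APPENDIX: PROOFS

The proof of Theorem 1 constructs a table that nearly solves the likelihood equations and is close to a known fitted table. Section A.3 shows that this locates the exact solution. The table is built in Section A.4 for small loads and in Section A.5 for large loads.

**A.1. Preliminaries.** A quantity is *negligible* if it is smaller than every power of $1/n$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le n^{o(1)}y$ outside an event of negligible probability, uniformly in the indices. Constants $C$ do not depend on $n$. The exponent $\delta>0$ depends only on $\varepsilon$ and may decrease from line to line.

We use three standard inequalities.

- *Burkholder* [3]. Martingale differences satisfy $\|\sum x_i\|_{L^k}\le C_k(\sum\|x_i\|_{L^k}^2)^{1/2}$ for $k\ge2$. Moment bounds of all orders give bounds of type $\prec$.
- *Matrix Bernstein* [19]. Take $N$ independent positive semidefinite matrices of polynomial dimension, with operator norms at most $R\le N$ and average expectation of operator norm $\prec1$. Their average differs from its expectation by $O_\prec(\sqrt{R/N})$ in operator norm.
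- *Quadratic forms* [11]. If $Ee^{a^Tx}\le e^{\sigma^2\|a\|^2/2}$ for all $a$, then $\|Ax\|\le\sigma(\|A\|+\sqrt{2t}\,\|A\|_{\rm op})$ with probability at least $1-e^{-t}$.

Let $m(\eta)$, $\Sigma(\eta)$ and $E_\eta$ denote the mean, covariance and expectation under $\mu_\eta$. Put

$$\tilde z=(1,z),\quad m_i=m(\eta_i),\quad e_i=z_i-m_i,\quad f_j=f_{\eta_j},\quad \bar f=\operatorname{av}f_j,\quad \xi_j=f_j/\bar f.$$

Then $\xi_{ij}:=\xi_j(z_i)=a_{ij}(\lambda^\circ)$.

For $\|\eta\|\le4C_0$, Condition (Z1) shows that $\mu_\eta$ is uniformly sub-Gaussian. It also shows that $f_\eta$ has bounded $\mu$-moments of every positive and negative order. Jensen's inequality and $\operatorname{av}\eta_j=0$ give $\bar f\ge1/C$. If a weight $\psi>0$ and $1/\psi$ have bounded second moments under $\mu$, the Cauchy–Schwarz inequality gives

$$C^{-1}I\le\int\tilde z\tilde z^T\psi\,d\mu\le CI. \tag{A.1}$$

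The set

$$\mathcal Z=\{z:\|z\|^2\le p\log^2n,\ \max_j|\eta_j^Tz|\le\log^{2/3}n\}$$

has a $\mu$-negligible complement. On $\mathcal Z$, the functions $f_j$, $\bar f$, $\xi_j$ and their reciprocals are at most $n^{o(1)}$. We restrict the $z_i$ to $\mathcal Z$ when applying the matrix Bernstein inequality.

If $\|w\|^2=O(\log n)$, then $f_w$ has polynomially bounded $L^2(\mu)$-norm, so $\mu$-negligible sets remain negligible under $\mu_w$. For a unit vector $d$, the set $\{|d^T\tilde z|>\log n\}$ is such a set. This yields a *transfer principle*: if two nonnegative functions with polynomially bounded $L^2(\mu)$-norms differ by $x\ge1/n$ in $L^1(\mu)$, then their integrals against $\tilde z\tilde z^T$ differ by $O_\prec(x)$ in operator norm.

For a unit vector $d$ we have $E\exp((d^Tz_i)^2/C)\le2$. Apply Markov's inequality, with a union bound over a $1/4$-net of at most $9^p$ directions and over the at most $n^k$ sets of size $k$. This gives $\|\sum_{i\in I}z_iz_i^T\|_{\rm op}\le C(p+\#I)\log^2n$ simultaneously for all $I$, outside a negligible event. Integrating this bound and (D) over level sets, we get for all weights $0\le\omega_i\le R$

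$$\|\operatorname{av}\omega_iz_iz_i^T\|_{\rm op}\prec\operatorname{av}\omega+\frac{Rp}n,\qquad \|\operatorname{av}\omega_jv_jv_j^T\|_{\rm op}\prec\operatorname{av}\omega+\frac{Rq}n. \tag{A.2}$$

**A.2. The linear term.** Let $\mathcal H$ be the space of increments $c=(\Delta,\gamma)$, and let $\mathcal H_0$ be the subspace with $\operatorname{av}\gamma_j=0$. Write

$$c_j=(\gamma_j,\Delta v_j),\qquad \|c\|^2=\operatorname{av}\|c_j\|^2,\qquad t_{ij}=z_i^T\Delta v_j,\qquad s_{ij}=t_{ij}+\gamma_j.$$

A *table* is a nonnegative $n\times n$ array $b$ whose row averages equal one. It defines the quadratic forms

$$\Gamma_b(c)=\operatorname{av}b_{ij}s_{ij}^2,\qquad \mathcal E_b(c)=\min_\beta\operatorname{av}b_{ij}(s_{ij}+\beta_i)^2=\tfrac12\operatorname{av}b_{ij}b_{il}(s_{ij}-s_{il})^2$$

and $J_b[\Delta]=\min_\gamma\mathcal E_b(\Delta,\gamma)$. The Hessian of $-\ell/n$ at $\lambda$ is $\mathcal E_{a(\lambda)}$. Hence $\hat J=J_{\hat a}$, where $\hat a$ is the fitted table at the maximizer.

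Put $\hat G_{jl}=\operatorname{av}_i\xi_{ij}\xi_{il}\tilde z_i\tilde z_i^T$. Its expectation is $G_{jl}=\int\tilde z\tilde z^Tf_jf_l/\bar f\,d\mu$, and the matrix Bernstein inequality gives

$$\|\hat G_{jl}-G_{jl}\|_{\rm op}\prec\sqrt{p/n}. \tag{A.3}$$

We have $\mathcal I(c)=\frac12\operatorname{av}(c_j-c_l)^TG_{jl}(c_j-c_l)$, and $\mathcal E_\xi$ is the same expression with $\hat G_{jl}$. By (A.1), $\mathcal I(c)\asymp\|c\|^2$ on $\mathcal H_0$.

Let $c(\Delta)\in\mathcal H_0$ minimize $\mathcal I$ for a given matrix part $\Delta$. Put $J[\Delta]=\mathcal I(c(\Delta))$, so that $\Omega=J^{-1}$. The score of an observation is

$$\sigma_c(z,j)=\tilde z^Tc_j-\operatorname{av}_l\xi_l(z)\tilde z^Tc_l .$$

Since $\operatorname{av}_jf_j\sigma_c(\cdot,j)=0$, the bilinear form of $\mathcal I$ is

$$\mathcal I(c,d)=\operatorname{av}_jE_{\eta_j}[\sigma_c\sigma_d]=\operatorname{av}_jE_{\eta_j}[\sigma_c\,\tilde z^Td_j]. \tag{A.4}$$

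Define $c^1=(T,\gamma^1)\in\mathcal H_0$ by $\mathcal I(c^1,d)=\operatorname{av}_i\sigma_d(z_i,i)$ for all $d\in\mathcal H$.

LEMMA A.1. *We have $C^{-1}I\le\Omega\le CI$, $ET=0$ and $\operatorname{Cov}T=\Omega/n$. For every $A\neq0$, the law of $\sqrt n\langle A,T\rangle/\Omega[A]^{1/2}$ is within Kolmogorov distance $n^{o(1)}\sqrt{q/n}$ of $N(0,1)$. Moreover, $\|c^1_j\|\prec\sqrt\kappa$ and $s_{ij}(c^1)\prec\sqrt\kappa$.*

PROOF. The first assertion follows from $\mathcal I(c)\asymp\|c\|^2$. Optimality of the intercepts in $c(\Delta)$ and (A.4) give $E_{\eta_j}\sigma_{c(\Delta)}(z,j)=0$ for every $j$. Solving this equation for the $j$th intercept gives

$$\|c(\Delta)_j\|\le C(\|\Delta v_j\|+\|\Delta\|). \tag{A.5}$$

For $d=c(\Omega A)$ we have

$$\langle A,T\rangle=\mathcal I(c^1,d)=\operatorname{av}_i\sigma_d(z_i,i).$$

The summands are independent and centered, with average variance $\mathcal I(d)=\Omega[A]$. Their $L^k$-norms are at most $C_k(\|d_i\|+\|d\|)$. Here $\|d\|\le C\|A\|$ and $\max_i\|d_i\|\prec\sqrt q\|A\|$. The Berry–Esseen theorem gives the normal approximation.

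Burkholder's inequality gives $\langle A,T\rangle\prec\|A\|/\sqrt n$, also when one summand is omitted. Thus $\|T\|$ and $\|Tv_j\|$ are $O_\prec(\sqrt\kappa)$. For $z_i\in\mathcal Z$, the $i$th summand is $O_\prec(\sqrt S\|A\|)$ uniformly in $A$. Take $A=z_iv_j^T$ and condition on $z_i$ in the other summands. This gives $z_i^TTv_j\prec\sqrt\kappa+\kappa\prec\sqrt\kappa$.

Finally, write $c^1=c(T)+(0,\gamma')$. By (A.5), the intercepts of $c(T)$ are $O_\prec(\sqrt\kappa)$. The equations for $\gamma'$ are

$$\gamma'_j-E_{\eta_j}\operatorname{av}_l\xi_l\gamma'_l=1-\operatorname{av}_i\xi_{ij}\prec\sqrt{p/n}.$$

Coercivity of $\mathcal I$ gives $\operatorname{av}\gamma_j'^2\prec p/n$. The same equations then give $\gamma'_j\prec\sqrt{p/n}\le\sqrt\kappa$. □

**A.3. Stability of the likelihood equations.** The first lemma shows that a small part of a table carries little information, whatever the direction $\Delta$.

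LEMMA A.2. *Simultaneously for all $\Delta$ and all nonnegative arrays $\omega$ with entries at most $n^{1-\varepsilon/3}$ and row and column averages at most 2,*

$$\operatorname{av}\omega_{ij}t_{ij}^2\prec(\operatorname{av}\omega+n^{-\varepsilon})^{1/3}\|\Delta\|^2 .$$

PROOF. Let $\|\Delta\|=1$, and let $\mathbf Z,\mathbf V$ be the matrices with rows $z_i^T,v_j^T$. Consider an $n\times n$ matrix $\mathbf P$ with $k$ nonzero entries, all equal to $\pm1$, and at most $d$ of them in any row or column. By (D),

$$\|\mathbf{PV}\|^2\prec k(q+d),\qquad \|\mathbf{PV}\|_{\rm op}\prec d\sqrt{q+k}.$$

Apply the inequality for quadratic forms to the vector $(e_1,\dots,e_n)$ with $t=k\log^2n$. Take a union bound over $k$ and the at most $(2n^2)^k$ choices of $\mathbf P$. The means $m_i$ contribute at most $C\sqrt k\|\mathbf{PV}\|_{\rm op}$ to $\|\mathbf Z^T\mathbf{PV}\|$. Hence, simultaneously for all $\mathbf P$,

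$$\|\mathbf Z^T\mathbf{PV}\|^2\prec k\,[p(q+d)+d^2(q+k)].$$

Now take a set $N$ of index pairs with at most $d$ in any row or column. Let $\mathbf P$ carry the signs of the $k$ largest $|t_{ij}|$ on $N$. Since $\sum\mathbf P_{ij}t_{ij}=\langle\Delta,\mathbf Z^T\mathbf{PV}\rangle$, the $k$th largest $t_{ij}^2$ is $O_\prec([p(q+d)+d^2(q+k)]/k)$. Summing over $k$ and using $S\prec n$, we obtain

$$\sum_Nt_{ij}^2\prec n+d^2(p+q+\#N). \tag{A.6}$$

Put $\zeta=\operatorname{av}\omega+n^{-\varepsilon}$ and $d=\zeta^{-1/3}$. Include each pair $(i,j)$ in $N$ independently with probability $d\omega_{ij}/n\le1$. Except with negligible probability, $N$ has $O(d+\log^2n)$ pairs in each row and column, and $O(d\zeta n+\log^2n)$ pairs in all. The $t_{ij}$ are polynomially bounded. Averaging (A.6) over this auxiliary selection therefore gives

$$dn\operatorname{av}\omega_{ij}t_{ij}^2\prec n+d^2(p+q)+d^3\zeta n\prec n. \qquad\square$$

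Call a table $b$ *regular* if its entries are at most $n^{1-\varepsilon/3}$, its column averages are at most 2, and

$$\mathcal E_b(c)\ge n^{-o(1)}\|c\|^2\qquad\text{on }\mathcal H_0. \tag{A.7}$$

By (A.3), $\xi$ is regular. The next two lemmas are deterministic on the event of Lemma A.2.

LEMMA A.3. *Let $b$ be regular, $0\le b'\le b$ and $\operatorname{av}(b-b')\le\zeta$, where $n^{-\varepsilon}\le\zeta\le1$. Then for all $\Delta,\beta,\gamma$,*

$$\operatorname{av}b'_{ij}(t_{ij}+\beta_i+\gamma_j)^2\ge J_b[\Delta]-n^{o(1)}\zeta^{1/6}\|\Delta\|^2 .$$

PROOF. Let $\|\Delta\|=1$ and $r_{ij}=t_{ij}+\beta_i+\gamma_j$. We may assume $\operatorname{av}b'r^2\le J_b[\Delta]\le\operatorname{av}bt^2\prec1$. Then $\operatorname{av}b'_{ij}(\beta_i+\gamma_j)^2\prec1$.

Shift $\beta$ and $\gamma$ in opposite directions so that $\gamma$ has median zero. Clip both at $\pm R$, where $R=\zeta^{-1/4}$, and call the results $\beta',\gamma'$. The number $\beta'_i+\gamma'_j$ lies between $0$ and $\beta_i+\gamma_j$, so

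$$\operatorname{av}b_{ij}(\beta'_i+\gamma'_j)^2\prec1+R^2\zeta\prec1.$$

By (A.7) and the choice of median, $\operatorname{av}\gamma_j'^2\prec1$, and hence $\operatorname{av}\beta_i'^2\prec1$. The set $N$ of entries in a clipped row or column therefore satisfies $\operatorname{av}b1_N\prec\zeta^{1/2}$.

Put $r'_{ij}=t_{ij}+\beta'_i+\gamma'_j$. Off $N$ we have $r'=r$, and on $N$ we have $r'^2\le r^2+t^2$. Thus

$$J_b[\Delta]\le\operatorname{av}br'^2\le\operatorname{av}b'r^2+\operatorname{av}b1_Nt^2+2\operatorname{av}(b-b')t^2+8R^2\zeta .$$

By Lemma A.2, the last three terms are $O_\prec(\zeta^{1/6})$. □

LEMMA A.4. *Let $b$ be regular, let $\lambda^*=(\theta^*,\gamma^*)$, and suppose that for some $0<\rho\le n^{-\delta}$*

$$\|\operatorname{av}b_{ij}z_iv_j^T-\operatorname{av}z_iv_i^T\|\le\rho,\qquad \max_j|\operatorname{av}_ib_{ij}-1|\le\rho, \tag{A.8}$$

$$\operatorname{av}b_{ij}\log\big(b_{ij}/a_{ij}(\lambda^*)\big)\le\rho^2. \tag{A.9}$$

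*Then $\ell$ has a unique maximizer, and*

$$\|\hat\theta-\theta^*\|\prec\rho,\qquad \operatorname{av}|\hat a-b|\prec\rho,\qquad \hat J\ge J_b-n^{-\delta}I .$$

PROOF. For $c\in\mathcal H_0$ put $|c|=\|\Delta\|+\operatorname{av}|\gamma_j|$ and $K(c)=\operatorname{av}b\log(b/a(\lambda^*+c))$. For suitable $\beta$,

$$r_{ij}:=\log\frac{a_{ij}(\lambda^*+c)}{a_{ij}(\lambda^*)}=s_{ij}+\beta_i .$$

It follows that

$$n^{-1}[\ell(\lambda^*)-\ell(\lambda^*+c)]=K(c)-K(0)+\operatorname{av}b_{ij}s_{ij}-\operatorname{av}s_{ii}.$$

Suppose that $\ell(\lambda^*+c)\ge\ell(\lambda^*)$ and $|c|\le\sqrt\rho$. Then (A.8) and (A.9) give $K(c)\le\rho^2+\rho|c|$.

Let $\varphi(x)=x^2$ for $|x|\le1$ and $\varphi(x)=2|x|-1$ otherwise. This function is convex and satisfies

$$\varphi(x)\le3(e^x-1-x),\qquad \varphi(x-y)\le2\varphi(x)+2\varphi(y).$$

Apply these inequalities to $\log(a(\lambda^*+c)/b)$ and $\log(a(\lambda^*)/b)$ on the support of $b$. We obtain

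$$F:=\operatorname{av}b\,\varphi(r)\le6K(c)+6K(0)\le12\rho^2+6\rho|c|\le n^{-\delta}.$$

Lemma A.3 with $b'=b\,1\{|r|\le1\}$, together with (A.7), yields $\|\Delta\|^2\prec F$. Jensen's inequality and Lemma A.2 then give $\operatorname{av}b_{ij}|\beta_i+\gamma_j|\prec\sqrt F$.

Next, apply (A.7) with $\Delta=0$ to the centered intercepts $1\{\gamma_j>x\}$, using the row terms $-1\{-\beta_i>x\}$, and integrate over $x$. This gives

$$\operatorname{av}|\gamma_j|\le\operatorname{av}|\gamma_j-\gamma_l|\prec\operatorname{av}b_{ij}|\beta_i+\gamma_j|.$$

Hence $|c|^2\prec\rho^2+\rho|c|$, that is, $|c|\prec\rho$.

In particular, the convex set $\{c:\ell(\lambda^*+c)\ge\ell(\lambda^*)\}$ does not meet the sphere $|c|=\sqrt\rho$. It is therefore compact and contains a maximizer, which satisfies $|c|\prec\rho$ and $K(c)\prec\rho^2$. Pinsker's inequality gives $\operatorname{av}|\hat a-b|\prec\rho$.

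Every fitted table dominates a positive multiple of $b$, so $\ell$ is strictly concave and the maximizer is unique. The last assertion is Lemma A.3 with $b'=\min(\hat a,b)$. □

**A.4. Small loads.** Put $\alpha=n^{-\varepsilon^2/48}$ and $\rho_0=\alpha^{1/16}$, and suppose $\kappa\le\rho_0$. Take $\lambda^*=\lambda^\circ+c^1$ and $b=a(\lambda^*)$, so that (A.9) is trivial. By Lemma A.1,

$$b_{ij}=\xi_{ij}\,[1+\sigma_{c^1}(z_i,j)+O_\prec(\kappa)].$$

Hence $b$ is regular, and by (A.3) we have $|\mathcal E_b(c)-\mathcal I(c)|\prec\sqrt\kappa\|c\|^2$. For $c\in\mathcal H$, the definition of $c^1$ gives

$$\operatorname{av}b_{ij}s_{ij}-\operatorname{av}s_{ii}=\operatorname{av}c_j^T(\hat G_{jl}-G_{jl})(c^1_j-c^1_l)+O_\prec(\kappa)\operatorname{av}|s_{ij}|\prec\kappa|c|.$$

This is (A.8) with $\rho\prec\kappa$. Lemma A.4 now gives existence, uniqueness and

$$\|\hat\theta-\theta^\circ-T\|\prec\kappa. \tag{A.10}$$

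By (A.5), $s_{ij}(c(\Delta))\prec\sqrt S\|\Delta\|$ uniformly in $\Delta$. The representation of $\mathcal E$ as an average over pairs shows that the forms $\mathcal E_{\hat a}(c(\Delta))$ and $\mathcal E_b(c(\Delta))$ differ in trace norm by $O_\prec(S\operatorname{av}|\hat a-b|)$. Since $\hat J[\Delta]\le\mathcal E_{\hat a}(c(\Delta))$, we obtain

$$J-n^{-\delta}I\le\hat J\le J+n^{-\delta}I+R,\qquad R\ge0,\quad\operatorname{tr}R\prec S\kappa. \tag{A.11}$$

Condition (Z2) has not been used so far.

**A.5. Large loads.** Now let $\kappa>\rho_0$. Then $p,q\ge n^{\varepsilon/2}$. Put $h_{jk}=v_j^Tv_k/n$ and $h=\max_jh_{jj}=\kappa/p$. We have

$$\sum_kh_{jk}h_{lk}=h_{jl},\qquad |h_{jk}|\le h\prec\alpha^{48}.$$

On the cube $\|w\|_\infty\le5C_0$, Condition (Z2) gives

$$\|\Sigma(w)-\Sigma(w')\|_{\rm op}\le C_1\|w-w'\|_\infty,\qquad \|(\Sigma(w)-I)u\|\le C_1\|w\|\|u\|_\infty .$$

Averaging the square of the second bound over sign vectors $u$ gives $\|\Sigma(w)-I\|\le C_1\|w\|$. For $\|\eta\|\le4C_0$ and $\|u\|_\infty\le1$, Taylor's formula gives

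$$\|m(\eta+u)-m(\eta)-u\|+\big|\Lambda(\eta+u)-\Lambda(\eta)-m(\eta)^Tu-\tfrac12\|u\|^2\big|\le C\|u\|_\infty(1+\|u\|^2). \tag{A.12}$$

LEMMA A.5. *Let $\kappa=O(\log n)$.*

(a) *Let $x,x'\in\mathbb R^n$ be nonrandom, with squared Euclidean norms and maximum norms $O(h)$. Put $u=\sum x_ke_k$ and $u'=\sum x'_ke_k$. For nonrandom $\|\eta\|\le4C_0$, each of*

$$\|u\|_\infty,\qquad u^Tu'-p\,x^Tx',\qquad \|m(\eta+u)-m(\eta)-u\|,\qquad \Lambda(\eta+u)-\Lambda(\eta)-\tfrac12\|u\|^2$$

*is $O_\prec(\sqrt h)$.*

(b) $P\{|z_i^Te_i-p|>p/\log n\}\le n^{o(1)}p^{-1/2}$.

PROOF. (a) Sub-Gaussianity bounds $\|u\|_\infty$ and $m(\eta)^Tu$ by $O_\prec(\sqrt h)$. Since $\operatorname{tr}\Sigma(\eta_k)=p+O(\sqrt p)$, the diagonal part $\sum x_kx_k'\|e_k\|^2$ of $u^Tu'$ has mean $p\,x^Tx'+O(h\sqrt p)$. By Burkholder's inequality, its fluctuation is $O_\prec(ph^{3/2})$. The off-diagonal part is a sum of two martingales, whose $k$th increments have $L^r$-norm at most $C_r(|x_k|+|x'_k|)\sqrt\kappa$. It is therefore $O_\prec(\sqrt{h\kappa})$. The remaining assertions follow from (A.12).

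(b) Let $g$ be a standard normal vector, let $k\in\{1,2\}$, and put $u=g\sqrt{k/p}$. Then

$$E\exp\frac{k\|e_i\|^2}{2p}=E_g\exp\{\Lambda(\eta_i+u)-\Lambda(\eta_i)-m_i^Tu\}.$$

By (A.12), the exponent on the right is $k/2+O_\prec(p^{-1/2})$. By (Z1), it never exceeds $C(1+\|g\|^2/p)$, so the exceptional event contributes negligibly. Thus $E(e^{\|e_i\|^2/(2p)}-e^{1/2})^2\le n^{o(1)}p^{-1/2}$. Chebyshev's inequality and $m_i^Te_i\prec1$ finish the proof. □

Define

$$U=\operatorname{av}e_kv_k^T,\qquad u_j=Uv_j=\sum_kh_{jk}e_k,\qquad w_j=\eta_j+u_j.$$

Let $\lambda^*$ have matrix part $\theta^\circ+U$ and intercepts $-\Lambda(w_j)+\text{const}$. Then $a_{ij}(\lambda^*)=f_{w_j}(z_i)/\operatorname{av}_lf_{w_l}(z_i)$.

We construct $b$ by sample splitting and by truncating likelihood ratios slightly above the exponential of their mean logarithm. The latter device is familiar from importance sampling [4]. The truncation level is

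$$M=n^{\varepsilon/2}e^{\kappa/2}\le n^{1-\varepsilon/2}\le\alpha^{24}n .$$

Call $j$ and $l$ *close* if $p|h_{jl}|>\alpha$. If $k$ indices are close to $j$, then (D) and $S\prec n$ give $k\alpha^2q\prec q+k$. Hence

$$k\prec\alpha^{-2},\qquad Mk/n\prec\alpha^{22}. \tag{A.13}$$

*Step 1: Splitting.* Let $B=\lceil\alpha^{-2}\rceil$. There is a partition of the indices into blocks $I_1,\dots,I_B$ with

$$\#I_\nu\ge\frac n{2B},\qquad \sum_{k\in I_\nu}h_{jk}^2\le\frac{2h}B\qquad\text{for all } j,\nu.$$

Indeed, a random assignment has these properties by Hoeffding's inequality, since $\sum_kh_{jk}^4\le h^3$ and $hB^2\prec\alpha^{44}$.

Fix a block $I_\nu$ and put

$$u'_j=\sum_{k\notin I_\nu}h_{jk}e_k,\qquad w'_j=\eta_j+u'_j,\qquad g_j=f_{w'_j}.$$

Lemma A.5 gives $u_j'^Tu'_l=ph_{jl}+O_\prec(\alpha^2)$ and $\|u_j-u'_j\|\prec\alpha$. For $i\in I_\nu$, conditioning on $z_i$ in the other terms of the block gives

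$$\log f_{w_j}(z_i)=\log g_j(z_i)+h_{ij}z_i^Te_i+O_\prec(\alpha). \tag{A.14}$$

In Steps 2 and 3 we condition on the data outside $I_\nu$. We use the expansion of $\Lambda$ in Lemma A.5(a) for $\eta$ a sum of at most four $\eta_k$, and $u$ a combination of boundedly many $u'_k$ with fixed coefficients. There are polynomially many such choices.

*Step 2: Truncation.* Put $\check g_j=g_j1\{g_j\le M\}1_{\mathcal Z}$. Let $w=\eta+u'_j+u''$, where $\eta$ is as above and $u''$ is a sum of at most three $u'_k$ with $k$ not close to $j$. For fixed $t>0$,

$$E_we^{tz^Tu'_j}=\exp\{(t+t^2/2)\|u'_j\|^2+o(1)\}.$$

On $\mathcal Z$ we have $\log g_j=z^Tu'_j-\frac12\|u'_j\|^2+o(\log n)$. Also $\|u_j'\|^2\le\kappa+o(1)$. Markov's inequality with $t=\varepsilon/4$ gives

$$\mu_w\{\check g_j\ne g_j\}\prec M^{-t}e^{(t+t^2)\kappa/2}\le n^{-t\varepsilon/2+t^2}=\alpha^3. \tag{A.15}$$

*Step 3: Row totals.* Put $\pi=\operatorname{av}_j\check g_j/\bar f$. Let $Q=\mu_w$, where $w$ is one of $\eta_k$, $w'_k$ or $w'_k+w'_{k'}$. We claim that

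$$E_Q|\pi-1|\prec\alpha^{1/2}. \tag{A.16}$$

Since $|\pi-1|\le C|\operatorname{av}_j(\check g_j-f_j)|$, it suffices to bound this average. By (A.13), indices close to $k$ or $k'$ contribute $O_\prec(\alpha^{22})$. We compute the second moment of the rest.

A close pair $j,l$ contributes at most $ME_Qg_j+E_Qf_jf_l\le CM$. By (A.13), all such pairs together contribute $O_\prec(\alpha^{22})$.

For a pair that is not close,

$$E_Qg_jg_l=\exp\{\Lambda(w+w'_j+w'_l)-\Lambda(w)-\Lambda(w'_j)-\Lambda(w'_l)\}.$$

In the expansion of $\Lambda$ the squared norms cancel, and the cross products are $O_\prec(\alpha)$. Up to a factor $1+O_\prec(\alpha)$, the result is the bounded number obtained by deleting all vectors $u'$. The same number results for $E_Qg_jf_l$, $E_Qf_jg_l$ and $E_Qf_jf_l$. By (A.15), truncation changes these expectations by a factor $1+O_\prec(\alpha^3)$. Hence $E_Q(\check g_j-f_j)(\check g_l-f_l)\prec\alpha$, which proves (A.16).

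Let $\mathcal G=\{|\pi-1|\le\alpha^{1/4}\}\subset\mathcal Z$. Then $Q(\mathcal G^c)\prec\alpha^{1/4}$. Define

$$b_j=\frac{\check g_j}{\pi\bar f}\ \text{ on }\mathcal G,\qquad b_j=1\ \text{ off }\mathcal G,\qquad b_{ij}=b_j(z_i)\ \text{ for } i\in I_\nu .$$

Doing this for every block yields a table with entries at most $CM$. By (A.15) and (A.16), $\int|b_j\bar f-g_j|\,d\mu\prec\alpha^{1/4}$. Pinsker's inequality and $\|w_j-w'_j\|\prec\alpha$ then give

$$\int|b_j\bar f-f_{w_j}|\,d\mu\prec\alpha^{1/4}. \tag{A.17}$$

*Step 4: Likelihood equations and regularity.* Let $\bar f_\nu$ be the average of $f_i$ over $I_\nu$. Given the data outside this block, its rows are independent. By (A.17) and the transfer principle, the block average of $b_{ij}\tilde z_i\tilde z_i^T1_{\mathcal Z}(z_i)$ has conditional mean

$$\int_{\mathcal Z}\tilde z\tilde z^Tf_{w_j}\frac{\bar f_\nu}{\bar f}\,d\mu+O_\prec(\alpha^{1/4}).$$

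This matrix has operator norm $\prec1$. Weighting by the block sizes and summing gives $E_{w_j}\tilde z\tilde z^T+O_\prec(\alpha^{1/4})$.

By (A.2), one row contributes to $\Gamma_b$ a form bounded by

$$\operatorname{av}_jb_{ij}s_{ij}^2\prec[p(1+Mq/n)+M]\,\|c\|^2\prec\alpha^{24}n\|c\|^2 .$$

By the matrix Bernstein inequality, each block average of these forms is within $O_\prec(\alpha^{11})$ of its conditional mean. The same holds for the smaller row forms of $\mathcal E_b$ and for the scalars $b_{ij}$. Therefore

$$\big|\Gamma_b(c)-\operatorname{av}_jE_{w_j}(\tilde z^Tc_j)^2\big|\prec\alpha^{1/4}\|c\|^2,\qquad |\operatorname{av}_ib_{ij}-1|\prec\alpha^{1/4}. \tag{A.18}$$

Polarize the first bound between $(\Delta,0)$ and the constant intercept 1. This shows that $\operatorname{av}b_{ij}z_iv_j^T$ is within $O_\prec(\alpha^{1/4})$ of $\operatorname{av}m(w_j)v_j^T$. By Lemma A.5 and (2.1), the latter is within $O_\prec(\sqrt h)$ of $\operatorname{av}(m_j+u_j)v_j^T=\operatorname{av}z_jv_j^T$. Thus (A.8) holds with $\rho=\rho_0$.

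It remains to check (A.7). The conditional mean of a block average for $\mathcal E_b$ is

$$\tfrac12\operatorname{av}_{j,l}\int_{\mathcal Z}b_jb_l\bar f_\nu\,[\tilde z^T(c_j-c_l)]^2\,d\mu .$$

Let $j,l$ not be close, and put $w=w'_j+w'_l$. On $\mathcal G\cap\{g_j,g_l\le M\}$ we have $b_jb_l\bar f_\nu\ge n^{-o(1)}f_w$. By (A.15) and (A.16), the complement of this set has $\mu_w$-measure $O_\prec(\alpha^{1/4})$.

Further, $\Sigma(w)=\Sigma(\eta_j+\eta_l)+o(1)\ge I/C$ by (A.1), and $\|m(w)\|\prec1$. Hence $E_w\tilde z\tilde z^T\ge n^{-o(1)}I$. By the transfer principle, the integral above is at least $n^{-o(1)}\|c_j-c_l\|^2$.

On $\mathcal H_0$ we have $\operatorname{av}\|c_j-c_l\|^2=2\|c\|^2$. By (A.13), the close pairs contribute only $o(\|c\|^2)$ to this average. This proves (A.7), so $b$ is regular.

*Step 5: Distance to the fitted table.* Call a row $i\in I_\nu$ *good* if

- $z_i\in\mathcal G$ and $|z_i^Te_i-p|\le p/\log n$;
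- $\operatorname{av}_l1\{l\text{ not close to }i\}\,(g_l-\check g_l)(z_i)\le\alpha$;
- $z_i^Tu'_l\le\frac\varepsilon2\log n$ for every $l$ close to $i$.

The first property fails with probability $O_\prec(\alpha^{1/4})$, by (A.16) and Lemma A.5(b). The second fails with probability $O_\prec(\alpha^2)$, by (A.15) with $w=\eta_i+w'_l$ and Markov's inequality. For the third, $E_{\eta_i}e^{tz^Tu'_l}\le2e^{t^2\kappa/2}$. The choice $t=\varepsilon/4$ and (A.13) bound its failure probability by $O_\prec(\alpha)$. Hence, with probability at least $1-n^{-\delta}$, the proportion of bad rows is at most $\alpha^{1/6}$.

Consider a good row $i$. If $l$ is not close to $i$, then (A.14) gives $f_{w_l}(z_i)=g_l(z_i)(1+O_\prec(\alpha))$. If $l$ is close to $i$, then (A.14) and $2h_{il}\le h_{ii}+h_{ll}$ give

$$\log f_{w_l}(z_i)\le\tfrac\varepsilon2\log n+ph_{il}-\tfrac p2h_{ll}+o(\log n)\le\log M+o(\log n).$$

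By (A.13), it follows that $\operatorname{av}_lf_{w_l}(z_i)\le\bar f(z_i)(1+O_\prec(\alpha^{1/4}))$. Consequently,

$$b_{ij}\le a_{ij}(\lambda^*)(1+O_\prec(\alpha^{1/4}))$$

for good $i$ and all $j$ not close to $i$.

The remaining entries have average $b$-mass $O_\prec(\alpha^{1/6})$. On them, $\log(b_{ij}/a_{ij}(\lambda^*))\le n^{o(1)}$, because (A.14) gives $\log f_{w_j}(z_i)\prec1$. Thus (A.9) holds with $\rho=\rho_0$. Lemma A.4 gives existence, uniqueness and

$$\|\hat\theta-\theta^\circ-U\|\prec\rho_0,\qquad \operatorname{av}|\hat a-b|\prec\rho_0,\qquad \hat J\ge J_b-n^{-\delta}I. \tag{A.19}$$

*Step 6: Information.* Put $\Gamma^0_b[\Delta]=\operatorname{av}b_{ij}t_{ij}^2$. Since $\|E_{w_j}zz^T-I\|_{\rm tr}\prec\sqrt p$, the bound (A.18) gives $\|\Gamma^0_b-I\|_{\rm tr}\le n^{-\delta}S$.

Let $\beta$ and a centered $\gamma$ attain $J_b[\Delta]$. By orthogonality,

$$x:=\Gamma^0_b[\Delta]-J_b[\Delta]=\operatorname{av}b_{ij}(\beta_i+\gamma_j)^2=-\operatorname{av}b_{ij}t_{ij}(\beta_i+\gamma_j).$$

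Regularity gives $\operatorname{av}\beta_i^2+\operatorname{av}\gamma_j^2\prec x$. By the Cauchy–Schwarz inequality,

$$0\le x\prec\operatorname{av}_i(\operatorname{av}_jb_{ij}t_{ij})^2+\operatorname{av}_j(\operatorname{av}_ib_{ij}t_{ij})^2 .$$

By (A.2), the form on the right has trace $O_\prec(p(1+Mq/n)+q(1+Mp/n))$, which is at most $n^{-\delta}S$. Thus $\|J_b-I\|_{\rm tr}\le n^{-\delta}S$.

The same argument applies to $\xi$, for which (A.3) gives (A.18) with $\eta_j$ in place of $w_j$. Since $\|J_\xi-J\|_{\rm op}\prec\sqrt{p/n}$, we obtain the deterministic bound

$$\|J-I\|_{\rm tr}\le n^{-\delta}S. \tag{A.20}$$

Finally, $\hat J\le\Gamma^0_{\hat a}$, so

$$\operatorname{tr}\hat J\le\operatorname{tr}\Gamma^0_b+n^{o(1)}S\operatorname{av}|\hat a-b|\le S+n^{-\delta}S.$$

Together with the lower bound in (A.19), this proves

$$\hat J\ge n^{-o(1)}I,\qquad \|\hat J-J\|_{\rm tr}\le n^{-\delta}S. \tag{A.21}$$

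**A.6. Proof of Theorems 1 and 3.**

PROOF OF THEOREM 1. Part (a) was proved in Sections A.4 and A.5. For small loads, (A.11) implies (A.21). Part (c) then follows in both cases from $\hat\Omega-\Omega=\hat\Omega(J-\hat J)\Omega$.

For small loads, part (b) follows from (A.10), since $\kappa\prec\rho_0^{1/2}\sqrt{S/n}$.

For large loads we also have $\rho_0\prec\rho_0^{1/2}\sqrt{S/n}$. By (A.19), it remains to compare $U$ with $T$. Equation (A.4) gives

$$n\,E\langle A,T\rangle\langle A,U\rangle=\mathcal I\big(c(\Omega A),(A,0)\big)=\|A\|^2 .$$

Summing over an orthonormal basis and using (A.20),

$$nE\|T-U\|^2=\operatorname{tr}\Omega-2S+\operatorname{av}\|v_j\|^2\operatorname{tr}\Sigma(\eta_j)\le n^{-\delta}S .$$

Markov's inequality proves (b). If $S\le n^{1-\varepsilon}$, only the case of small loads occurs, so (Z2) is not needed. □

PROOF OF THEOREM 3. On the event of Theorem 1,

$$\frac1S\sum_sn\langle A_s,\hat\theta-\theta^\circ-T\rangle^2\le C_0n^{-2\delta},\qquad \frac1S\sum_s\big|\hat\Omega[A_s]-\Omega[A_s]\big|\le C_0n^{-\delta}.$$

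Choose $s$ uniformly at random, independently of the data. With probability at least $1-n^{-\delta}$, the numerator and denominator of $W(A_s)$ are within $n^{-\delta}$ of $\sqrt n\langle A_s,T\rangle$ and $\Omega[A_s]^{1/2}$. Lemma A.1 proves (a).

If $S\le n^{1/2-\varepsilon}$, then (A.10) gives $\sqrt n\|\hat\theta-\theta^\circ-T\|\prec n^{-\varepsilon}$. In (A.11) we have $\operatorname{tr}R\prec n^{-2\varepsilon}$, so $\|\hat\Omega-\Omega\|_{\rm op}\le n^{-\delta}$. Lemma A.1 proves (b). □

**A.7. Proof of Theorem 2.** It suffices to find $\Delta$ with

$$z_i^T\Delta v_i>z_i^T\Delta v_j\qquad\text{for all } j\ne i, \tag{A.22}$$

because $\ell$ then increases strictly along $(\Delta,0)$ from every point. As in [2], one group of covariates handles most rows and a second, independent group repairs the others. We use disjoint groups of sizes

$$p_0=\lceil(2+\varepsilon/2)\,n\log n/q\rceil,\qquad p_1=\lfloor\varepsilon\, n\log n/(4q)\rfloor .$$

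Each group satisfies (B), (Z1) and (Z2).

Form $U$ and $u_j$ from the first group. Put $\kappa_0=p_0q/n$ and $u_j^{(i)}=u_j-h_{ij}e_i$. Bernstein's inequality gives $z_i^Te_i=p_0(1+o(1))$ for all $i$. Hence, by (2.3),

$$z_i^TUv_j=z_i^Tu_j^{(i)}+\kappa_01\{i=j\}+o(\log n).$$

The vector $u_j^{(i)}$ is independent of $z_i$. For fixed $t>0$, Lemma A.5(a) and Markov's inequality give, for either sign,

$$P\{\pm z_i^Tu_j^{(i)}>t\kappa_0\}\le n^{-t^2(1+\varepsilon/4)+o(1)}.$$

Choose $t<1$ with $t^2(1+\varepsilon/4)>1$. Use this bound for the upper tails of all $j\ne i$. Use it with $(1-t)/2$ in place of $t$ for the lower tail of $j=i$. The margin $z_i^TUv_i-\max_{j\ne i}z_i^TUv_j$ is then at least 1, except with probability $n^{-\delta}$. So with probability tending to one, the set $N$ of rows with margin below 1 has at most $n^{1-\delta}$ elements. All margins are $O_\prec(1)$.

Let $z'_i$ and $e'_i$ denote the covariates of the second group and their centered versions. They are independent of $N$. Put $\Delta'=(p_1q)^{-1}\sum_{k\in N}e'_kv_k^T$. By (D), $\sum_{k\in N}(v_k^Tv_j)^2\prec q(q+\#N)$. Conditioning on $N$ and $z'_i$ in the terms $k\ne i$ gives

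$$z_i'^T\Delta'v_j=1\{i\in N\}\,(1\{i=j\}+o(1))+O_\prec\Big(\sqrt{\frac{q+\#N}{p_1q}}\Big).$$

The last term is at most $n^{-\delta}$. Let $\Delta$ equal $U$ on the first group, $n^{\delta/2}\Delta'$ on the second, and zero elsewhere. The margins outside $N$ change by $o(1)$, and those in $N$ increase by $n^{\delta/2}(1-o(1))$. This proves (A.22). □
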